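# Trajectories of the contingent epiderivative and the sharp modulus of continuity of efficient selections

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a closed convex set which depends in a Lipschitz way on one real parameter, in a Hilbert space ordered by a closed convex cone with a bounded base. We show that every Benson proper minimal point lies on an absolutely continuous path of proper minimal points, whose velocity belongs almost everywhere to the contingent epiderivative of the perturbation map. Up to a constant factor, the path can be given any concave modulus of continuity $\omega$ with $\int_0^1 t\,\omega(t)^{-2}dt<\infty$. This condition is also necessary if the space is infinite-dimensional and the cone has interior points. For compact convex sets in the class of all Banach spaces, the corresponding sharp condition is $\int_0^1\omega(t)^{-1}dt<\infty$.

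**Keywords:** Contingent epiderivative, vector optimization, sensitivity analysis, proper minimality, selections

## 1. Introduction

Sensitivity analysis in vector optimization asks how the set $P(t)=\mathrm{Min}\,\Phi(t)$ of minimal points moves with the parameter $t$. Tanino (1988a, b) and Shi (1993) studied the contingent derivative of $P$. Bednarczuk and Song (1998) introduced the contingent epiderivative $D_\uparrow P$ and compared it with $\mathrm{Min}\,D\Phi$, assuming a compact base of the ordering cone or directional compactness of $\Phi$. Such formulas describe possible velocities at a single point. They do not tell us whether a minimal point can actually be followed as $t$ varies, or how fast it has to move.

We answer both questions for Lipschitz maps $\Phi$ from $[0,1]$ to the closed convex subsets of a Hilbert space, ordered by a cone with a bounded base. No compactness, and no convexity in $t$, is assumed. The inclusion
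$$y(t)\in P(t),\qquad \dot y(t)\in D_\uparrow P(t,y(t))(1)\quad\text{a.e.}$$
has an absolutely continuous solution through every Benson proper minimal point. The solution can be chosen with modulus of continuity of order $t\log^\alpha(1/t)$ for any $\alpha>1/2$. In infinite dimensions, for every such cone with interior points, there is an example in which no selection of $P$ has this modulus with $\alpha=1/2$. In particular, Lipschitz selections need not exist. We obtain an exact integral criterion for the admissible moduli, and a second criterion for compact convex values in general Banach spaces.

The closest earlier results known to us are the following.

- Bednarczuk (2002a, b) proved Hölder estimates for $P$ under growth conditions on the rate of containment. We impose no growth condition.
- The sweeping process of Moreau (1977) gives Lipschitz selections of $\Phi$, which need not be minimal. For bounded values, metric projections of a suitable distant point are minimal, but the general estimate for them is Hölder with exponent $1/2$.
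- Parametric variational principles (Georgiev, 2005, Deville and Procházka, 2009) give continuous choices of perturbed minimizers, without a modulus.
- The theory of rate-independent systems (Mielke and Theil, 2004) gives paths of approximate critical points. They have bounded variation under compactness-type assumptions, and are Lipschitz under uniform convexity and smoothness assumptions.

Our main tool is a proximal scheme which retains quadratic terms centred at earlier iterates. Accumulated quadratic terms were used by Allen-Zhu (2018) to find small gradients of a fixed function. Here the function moves. The terms are released in reverse order of creation, at a rate which lowers the optimal value by a fixed amount in each step.

Section 2 contains definitions and auxiliary lemmas. In Section 3 we construct paths of approximate critical points of convex functions. Section 4 applies them to the perturbation map and proves sharpness.

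## 2. Contingent epiderivative, proper minimality and moduli

Let $Y$ be a real Banach space with closed unit ball $B_Y$, and let $K\ne\{0\}$ be a closed convex pointed cone in $Y$. A point $y\in A\subset Y$ is *minimal*, $y\in\mathrm{Min}A$, if $(A-y)\cap(-K)=\{0\}$. It is *Benson proper minimal* if
$$\mathrm{cl}[\mathrm{cone}(A+K-y)]\cap(-K)=\{0\}.$$

Let $F:[0,1]\to Y$ be a set-valued map and let $y\in F(t)$. The *contingent derivative* $DF(t,y)(u)$ consists of all $v$ for which there are $h_n\downarrow0$, $u_n\to u$ and $v_n\to v$ with $y+h_nv_n\in F(t+h_nu_n)$ (see Aubin and Frankowska, 1990).

DEFINITION **1 (Bednarczuk and Song (1998), Chen and Jahn (1998))** *The contingent epiderivative of $F$ at $(t,y)$ is*
$$D_\uparrow F(t,y)(u)=\mathrm{Min}\,D(F+K)(t,y)(u).$$

We need a quantitative form of proper minimality.

DEFINITION **2** *Let $0<\gamma\le1$. We write $y\in\mathrm{Min}_\gamma A$ if $y$ minimizes over $A$ some $\varphi\in Y^*$ with $\|\varphi\|=1$ and $\varphi(\kappa)\ge\gamma\|\kappa\|$ for all $\kappa\in K$.*

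Functionals of this kind exist, for some $\gamma$, exactly when $K$ has a bounded base. In a Hilbert space such a base can be taken weakly compact. The next fact is well known.

LEMMA **1** *Every point of $\mathrm{Min}_\gamma A$ is Benson proper minimal. If $A$ is convex and $K$ has a weakly compact base, then every Benson proper minimal point belongs to $\mathrm{Min}_\gamma A$ for some $\gamma$.*

**Proof.** The functional $\varphi$ is nonnegative on $\mathrm{cl}[\mathrm{cone}(A+K-y)]$ and negative on $-K\setminus\{0\}$. Conversely, let $\Theta$ be a weakly compact base, and separate $-\Theta$ strictly from this closed convex cone. We obtain a functional which is minimized over $A$ at $y$ and has a positive infimum on the bounded set $\Theta$. ■

DEFINITION **3** *A modulus is a continuous concave nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(1)>0$. A path $y:[0,1]\to Y$ is $\omega$-absolutely continuous with constant $C$ if*
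$$\sum_j\|y(t_j')-y(t_j)\|\le C\,\omega\Big(\sum_j(t_j'-t_j)\Big)$$
*for every finite family of nonoverlapping intervals $[t_j,t_j']\subset[0,1]$.*

Such a path is absolutely continuous and satisfies
$$\|y(t)-y(t')\|\le C\omega(|t-t'|).\tag{1}$$

For $p\in\{1,2\}$ put
$$I_p(\omega)=\int_0^1\frac{t^{p-1}}{\omega(t)^p}\,dt .$$
Since $t/\omega(t)$ is nondecreasing, for every $b>1$ we have
$$I_p(\omega)<\infty\iff\sum_k\big(b^k\omega(b^{-k})\big)^{-p}<\infty.\tag{2}$$
If $\omega(t)=t\log^\alpha(1/t)$ near $0$, then $I_p(\omega)<\infty$ means $\alpha>1/p$.

Paths with these moduli need not pass through minimal points which are not proper.

EXAMPLE **1** *Let $K=R^2_+$ and $\Phi(t)=\{(y_1,y_2)\mid y_1\ge\max(y_2^2,t)\}$. This map is Lipschitz in the Hausdorff distance, and $\mathrm{Min}\,\Phi(t)=\{(s^2,-s)\mid s\ge\sqrt t\}$. The origin is minimal in $\Phi(0)$, but its distance from $\mathrm{Min}\,\Phi(t)$ is at least $\sqrt t$.*

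For the rest of this section assume $I_p(\omega)<\infty$. For $k\ge0$ define
$$\nu_k=2^{-k}+\max_{0\le l\le k}2^{l-k}\big(4^l\omega(4^{-l})\big)^{-p}.$$
The sequence $4^l\omega(4^{-l})$ is nondecreasing. Together with (2) this gives
$$\tfrac12\nu_k\le\nu_{k+1}<\nu_k,\qquad\sum_k\nu_k<\infty,\qquad\nu_k^{-1/p}\le4^k\omega(4^{-k}).\tag{3}$$
Put
$$M_0=0,\qquad M_{k+1}=M_k+5000\,\nu_k,\qquad M=\lim_kM_k<\infty.$$
The *level* of a number $m\in[0,M)$ is the integer $k$ with $M_k\le m<M_{k+1}$.

The following lemma is a discrete one-sided form of the stopping argument of John and Nirenberg (1961). Compare Martín-Reyes and de la Torre (1994).

LEMMA **2** *Let $m_0,\dots,m_n\in[0,M)$ have levels $k_0,\dots,k_n$. Suppose that*
$$\sum_{i=s+1}^r(m_i-M_k)\le1250\,\nu_k\,(r-s)\tag{4}$$
*whenever $s<r$ and $k_s<k\le k_i$ for all $i\in(s,r]$. Then, for all $s<r$ and $l\ge0$,*
$$\#\{i\in(s,r]\mid k_i>k_s+l\}\le4^{-l}(r-s).$$

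**Proof.** Let $k>k_s$. The set $\{i\in(s,r]\mid k_i\ge k\}$ splits into maximal blocks of consecutive integers. Each block is preceded by an index of level less than $k$, so (4) applies to it. All terms in (4) are nonnegative, and those with $k_i\ge k+1$ are at least $5000\nu_k$. Hence at most a quarter of each block has level at least $k+1$. The conclusion follows by induction on $l$. ■

LEMMA **3** *Let $z:[0,1]\to Y$ be continuous and piecewise affine. Suppose that, for each $l\ge0$, the set where $\|\dot z\|>3\nu_l^{-1/p}$ has measure at most $4^{-l}$. Then $z$ is $\omega$-absolutely continuous with constant $60$.*

**Proof.** Let $E$ be measurable with $4^{-k-1}<|E|\le4^{-k}$. By (3) and concavity of $\omega$,
$$\int_E\|\dot z\|\le3\nu_k^{-1/p}4^{-k}+3\sum_{l\ge k}\nu_{l+1}^{-1/p}4^{-l}\le15\,\nu_k^{-1/p}4^{-k}\le15\,\omega(4^{-k})\le60\,\omega(|E|).$$
■

## 3. Paths of approximate critical points

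A point $x$ is called *$\varepsilon$-critical* for a continuous convex function $g$ if
$$g(x)\le g(x')+\varepsilon\|x'-x\|,\quad\text{for all }x'\in Y.$$
Equivalently, $g$ has a subgradient at $x$ of norm at most $\varepsilon$. These are the points supplied by the variational principle of Ekeland (1974).

Throughout this section $g_t:Y\to R$, $t\in[0,1]$, are convex functions with a common Lipschitz constant $\Lambda$, such that
$$|g_t(x)-g_{t'}(x)|\le|t-t'|,\quad\text{for all }x,t,t',\tag{5}$$
and $\bar x$ is a minimizer of $g_0$. The symbol $C_\omega$ denotes constants which depend only on $\omega$.

THEOREM **1** *Let $Y$ be a Hilbert space, let $I_2(\omega)<\infty$ and let $\varepsilon>0$. There is a path $z$ with $z(0)=\bar x$, $\omega$-absolutely continuous with constant $C_\omega/\varepsilon$, such that $z(t)$ is $\varepsilon$-critical for $g_t$ for every $t\in[0,1]$.*

**Proof.** Take $\nu_k$, $M_k$ and $M$ from Section 2 with $p=2$. A dilation of the variable $x$ preserves (5), so it suffices to treat $\varepsilon=\sqrt{34M}$. Fix $n$ and put
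$$G_i(x)=n\,g_{i/n}(x/n),\qquad i=0,\dots,n.\tag{6}$$
Then $|G_i-G_j|\le|i-j|$.

*Step 1. The scheme.* We construct points $x_i$ and weights $a_{ij}\ge0$, $0\le j<i$, such that $x_i$ minimizes $G_i+Q_i$, where
$$Q_i(x)=\frac12\sum_{j<i}a_{ij}\|x-x_j\|^2.$$
Write
$$v_i=(G_i+Q_i)(x_i),\qquad m_i=\sum_{j<i}(i-j)a_{ij}.$$
We start with $x_0=n\bar x$, $Q_0=0$ and $m_0=0$.

Suppose that stage $i$ has been constructed and that $m_i<M$. Step 3 will show that this inequality persists. Let $k_i$ be the level of $m_i$ and put $c_i=\nu_{k_i}$.

For $0\le\theta\le\sum_ja_{ij}$, obtain $Q_i^\theta$ from $Q_i$ by removing total weight $\theta$, beginning with the most recent centre. That is, first decrease $a_{i,i-1}$ to zero, then $a_{i,i-2}$, and so on. Let
$$v(\theta)=\min_x\Big[G_{i+1}(x)+Q_i^\theta(x)+\frac{c_i}2\|x-x_i\|^2\Big].$$
By strong convexity the minimizers exist and stay in a bounded set, so $v$ is continuous. Also $v(0)\ge v_i-1$.

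Choose the largest $\theta$ with $v(\theta)\ge v_i-2$, and put
$$R_i=Q_i^\theta,\qquad Q_{i+1}=R_i+\frac{c_i}2\|\cdot-x_i\|^2.$$
This defines stage $i+1$. By the choice of $\theta$,
$$v_{i+1}\ge v_i-2,\quad\text{with equality if }R_i\ne0.\tag{7}$$

Let $A_i$ be the sum of the weights in $R_i$. The function $G_{i+1}+Q_{i+1}$ is strongly convex with constant $A_i+c_i$, and its value at $x_i$ is at most $v_i+1-(Q_i-R_i)(x_i)$. Hence (7) gives
$$(Q_i-R_i)(x_i)+\frac{A_i+c_i}2\|x_{i+1}-x_i\|^2\le3.\tag{8}$$
Note that $a_{j+1,j}=c_j$ and that $a_{ij}$ is nonincreasing in $i$.

*Step 2. Estimates for a surviving weight.* Suppose that $a_{ij}>0$. Put
$$\tau=i-j,\qquad d=\|x_i-x_j\|,\qquad\Delta=\sqrt{6c_j}\,d.$$
The weight at $x_j$ has never been exhausted, so the older weights have not changed since stage $j+1$. Thus the terms of $Q_i$ with indices less than $j$ add up to $R_j$. Moreover, (7) gives $v_i=v_{j+1}-2(\tau-1)$.

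The vector $\zeta=c_j(x_j-x_{j+1})$ is a subgradient of $G_{j+1}+R_j$ at $x_{j+1}$. By (8), $\|\zeta\|^2\le6c_j$. Since $R_j$ is quadratic with total weight $A_j$,
$$(G_{j+1}+R_j)(x)\ge v_{j+1}+\frac{c_j}2\|x_{j+1}-x_j\|^2+\langle\zeta,x-x_j\rangle+\frac{A_j}2\|x-x_{j+1}\|^2$$
for all $x$. Therefore
$$(G_i+R_j)(x_i)\ge v_{j+1}-(\tau-1)-\Delta+\frac{A_j}2\|x_i-x_{j+1}\|^2.\tag{9}$$
The left-hand side is at most $v_i-\frac12a_{ij}d^2$. It follows that
$$\tau-1+\frac{a_{ij}}2d^2+\frac{A_j}2\|x_i-x_{j+1}\|^2\le\Delta.$$

Now let $\tau\ge2$. Then $\Delta\ge1$ and $\tau\le2\Delta$. By (8), $A_jd^2\le2A_j\|x_i-x_{j+1}\|^2+12$, and so
$$(A_j+a_{ij})d^2\le4(\Delta-1)+12\le12\Delta.$$
Since $\Delta^2=6c_jd^2$, we conclude that whenever $a_{ij}>0$ and $i-j\ge2$,
$$(i-j)^2\le24\,c_j\|x_i-x_j\|^2,\qquad(i-j)\sum_{l\le j}a_{il}\le144\,c_j.\tag{10}$$

*Step 3. The levels.* We first show that, if $s<i$ and $k_s<k$, then
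$$\sum_{l<s}(i-l)a_{il}\le M_k+288\,\nu_k.\tag{11}$$
If the sum is not zero, let $j$ be the largest index less than $s$ with $a_{ij}>0$. Then $i-j\ge2$. By (10), the sum equals
$$\sum_{l<j}(j-l)a_{il}+(i-j)\sum_{l\le j}a_{il}\le\min(m_j,m_s)+144c_j.$$
If $k_j\ge k$, this is at most $M_k+144\nu_k$. If $k_j<k$, it is at most $M_{k_j+1}+288\nu_{k_j+1}$. The sequence $M_l+288\nu_l$ is increasing, so (11) holds in both cases.

Apply (11) with $i=s+1$ and $k=k_s+1$. Since $c_s\le2\nu_k$, we get
$$m_{s+1}\le M_k+290\nu_k<M_{k+1}.$$
By induction, the scheme is defined up to stage $n$, and $k_{s+1}\le k_s+1$ for all $s$.

We now verify (4). Let $k_s<k\le k_i$ for all $i\in(s,r]$. Then $k_s=k-1$, so $c_j\le2\nu_k$ for $s\le j\le r$. Let $b_{lj}=a_{lj}-a_{l+1,j}$ be the weight removed from $x_j$ at step $l$. Writing $a_{ij}=a_{rj}+\sum_{l=i}^{r-1}b_{lj}$, we obtain
$$\sum_{i=s+1}^r\sum_{j=s}^{i-1}(i-j)a_{ij}\le\sum_{j=s}^{r-1}(r-j)^2a_{rj}+\sum_{l=s+1}^{r-1}\sum_{j=s}^{l-1}(l-j)^2b_{lj}.\tag{12}$$

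Put $T_h=\sum_{j=s}^{r-h}a_{rj}$. For $h\ge2$, the second inequality in (10), applied to the last nonzero term, gives $T_h\le288\nu_k/h$. This also holds for $h=1$, because $T_1\le T_2+2\nu_k$. The first sum on the right of (12) is therefore
$$\sum_{h=1}^{r-s}(2h-1)T_h\le576\,\nu_k(r-s).$$

By (8), $\sum_jb_{lj}\|x_l-x_j\|^2\le6$. Use the first inequality in (10) for $j\le l-2$, and $b_{l,l-1}\le2\nu_k$ for the remaining term. This gives
$$\sum_{j=s}^{l-1}(l-j)^2b_{lj}\le48\nu_k\cdot6+2\nu_k=290\,\nu_k.$$
Combining these estimates with (11), we get (4) with the constant $576+290+288<1250$.

Thus Lemma 2 applies. Together with (3) it yields, for $j<i$,
$$\sum_{l=j}^{i-1}\frac1{c_l}\le\frac{i-j}{c_j}\Big(1+\sum_{h\ge0}2^{h+1}4^{-h}\Big)=\frac{5(i-j)}{c_j}.\tag{13}$$

*Step 4. The subgradients.* Fix $i$ and put
$$w_j=a_{ij}(x_j-x_i),\qquad W_j=\sum_{l=j}^{i-1}w_l,\qquad W_i=0.$$
Since $x_i$ minimizes $G_i+Q_i$, we have $W_0\in\partial G_i(x_i)$.

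Let $a_{ij}>0$, and use the notation of Step 2. Then $W_j\in\partial(G_i+R_j)(x_i)$. By (8), (13) and the Cauchy–Schwarz inequality, $d^2\le30\tau^2/c_j$. Hence $\Delta\le14\tau$. Also $(G_i+R_j)(x_j)\le v_j+\tau$, because $R_j\le Q_j$. From (7) and (9) we now get
$$\langle W_j,x_j-x_i\rangle\le(G_i+R_j)(x_j)-(G_i+R_j)(x_i)\le2\tau+1+\Delta\le17\tau.$$
Consequently, for every $j<i$,
$$\|W_j\|^2-\|W_{j+1}\|^2=2\langle W_j,w_j\rangle-\|w_j\|^2\le34\,(i-j)a_{ij}.$$
Summing over $j$ gives $\|W_0\|^2\le34m_i\le\varepsilon^2$. Thus $x_i$ is $\varepsilon$-critical for $G_i$.

*Step 5. Passage to the limit.* Let $z_n$ be the piecewise affine path with $z_n(i/n)=x_i/n$. The point $z_n(i/n)$ is $\varepsilon$-critical for $g_{i/n}$. By (8), the speed on $[i/n,(i+1)/n]$ is at most $(6/\nu_{k_i})^{1/2}$. Since $k_0=0$, Lemmas 2 and 3 show that $z_n$ is $\omega$-absolutely continuous with constant $60$.

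By a diagonal argument, along a subsequence $z_n(t)$ converges weakly to some $z(t)$ for every $t$. The limit is $\omega$-absolutely continuous with the same constant. The set of $\varepsilon$-critical points need not be weakly closed, so we have to prove convergence in norm.

Let $\delta>0$. The range of $z$ is compact, so there is an orthogonal projection $\Pi$ of finite rank with $\|z(t)-\Pi z(t)\|\le\delta$ for all $t$. Put
$$\rho_n=\max_t\,\big[g_t(\Pi z_n(t))-g_t(z_n(t))\big]_+.$$
If $t_n\to t$, then $z_n(t_n)\to z(t)$ weakly and $\Pi z_n(t_n)\to\Pi z(t)$ in norm. By (5) and weak lower semicontinuity of $g_t$, it follows that $\limsup\rho_n\le\Lambda\delta$.

For fixed $n$ let $u_i=\|x_i-\Pi x_i\|^2$. The subgradient $W_0$ from Step 4 gives
$$n\rho_n\ge G_i(\Pi x_i)-G_i(x_i)\ge\sum_{j<i}a_{ij}\langle x_i-x_j,x_i-\Pi x_i\rangle\ge\frac12\sum_{j<i}a_{ij}(u_i-u_j).$$
If $u_i>\max_{j<i}u_j$, then all terms of the last sum are nonnegative. Since $a_{i,i-1}=c_{i-1}$, the running maximum of the $u_j$ increases at step $i$ by at most $2n\rho_n/c_{i-1}$. Summing, using (13) and dividing by $n^2$, we obtain
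$$\max_t\|z_n(t)-\Pi z_n(t)\|^2\le\delta^2+10\rho_n/\nu_0.$$
Hence
$$\limsup_n\|z_n(t)-z(t)\|\le\delta+(\delta^2+10\Lambda\delta/\nu_0)^{1/2}.$$
As $\delta$ is arbitrary, the convergence is in norm. The inequality defining $\varepsilon$-critical points now passes to the limit along grid points tending to $t$. ■

Step 4 depends on the inner product. In a Banach space we use instead the usual implicit scheme for doubly nonlinear equations (see Colli and Visintin, 1990), with a dissipation function adapted to $\omega$.

THEOREM **2** *Let $Y$ be a Banach space, let $I_1(\omega)<\infty$ and let $\varepsilon>0$. Suppose that there is a compact set $Z$ such that, for all $t$ and $x$, some $x'\in Z$ satisfies*
$$g_t(x')+\varepsilon\|x'-x\|\le g_t(x).\tag{14}$$
*Then the conclusion of Theorem 1 holds.*

**Proof.** Take $\nu_k$, $M_k$ and $M$ with $p=1$. After a dilation we may assume $\varepsilon=M$. Choose a $C^1$ function $\psi$ on $[0,\infty)$ with strictly increasing derivative, such that
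$$\psi(0)=\psi'(0)=0,\qquad\psi'(1/\nu_k)=M_k\quad(k\ge1).$$
Define $G_i$ by (6) and put $x_0=n\bar x$. Let $x_i\in nZ$ minimize $G_i(x)+\psi(\|x-x_{i-1}\|)$ over $Y$. Such a minimizer exists by (14), since $\psi$ is $M$-Lipschitz.

Put $d_i=\|x_i-x_{i-1}\|$, $m_i=\psi'(d_i)$ and $m_0=0$. Let $k_i$ be the level of $m_i$. The sum rule gives $\lambda_i\in\partial G_i(x_i)$ with $\|\lambda_i\|=m_i$ and $\lambda_i(x_{i-1}-x_i)=m_id_i$. Thus $x_i$ is $m_i$-critical, and
$$m_id_i\le G_{i-1}(x_{i-1})-G_i(x_i)+1.$$
Summing, and using that $x_s$ is $m_s$-critical, we obtain
$$\sum_{i=s+1}^rm_id_i\le G_s(x_s)-G_s(x_r)+2(r-s)\le m_s\sum_{i=s+1}^rd_i+2(r-s).$$
Suppose that $k_s<k\le k_i$ on $(s,r]$. Then $d_i\ge1/\nu_k$ there, so
$$\sum_{i=s+1}^r(m_i-M_k)\le2\nu_k(r-s).$$
This verifies (4). Moreover, $d_i<1/\nu_{k_i+1}\le2/\nu_{k_i}$.

By Lemmas 2 and 3, the piecewise affine paths with $z_n(i/n)=x_i/n$ are $\omega$-absolutely continuous with constant $60$. They take values in the closed convex hull of $Z\cup\{\bar x\}$, which is compact. A subsequence converges uniformly, and its limit has the required properties. ■

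## 4. Sensitivity analysis

Let $\Phi:[0,1]\to Y$ be a set-valued map with nonempty values. We call it *Lipschitz with constant $L>0$* if the Hausdorff distance between $\Phi(t)$ and $\Phi(t')$ is at most $L|t-t'|$. The values may be unbounded. The perturbation map is $P(t)=\mathrm{Min}\,\Phi(t)$.

THEOREM **3** *Let $\Phi$ be Lipschitz with constant $L$ and have closed convex values. Let $\bar y\in\mathrm{Min}_\gamma\Phi(\bar t)$. Suppose that either*

(a) *$Y$ is a Hilbert space and $I_2(\omega)<\infty$, or*

(b) *the values of $\Phi$ are compact and $I_1(\omega)<\infty$.*

*Then there is a path $y$, $\omega$-absolutely continuous with constant $C_\omega L/\gamma$, such that $y(\bar t)=\bar y$ and*
$$y(t)\in\mathrm{Min}_{\gamma/3}\Phi(t),\quad\text{for all }t\in[0,1].$$

**Proof.** Let $\varphi$ be the functional associated with $\bar y$ in Definition 2. Put
$$f_t(x)=\varphi(x)+2\,\mathrm{dist}(x,\Phi(t)),\qquad g_t=\frac{f_t}{2L},\qquad\varepsilon=\frac\gamma{4L}.$$
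The functions $g_t$ are convex, uniformly Lipschitz and satisfy (5), and $\bar y$ minimizes $g_{\bar t}$. In case (b), condition (14) holds with the compact set $Z=\bigcup_t\Phi(t)$ and with $x'$ a nearest point of $\Phi(t)$ to $x$.

Apply Theorem 1 or 2 to the families $g_{\min(\bar t+t,1)}$ and $g_{\max(\bar t-t,0)}$, and join the two paths. We obtain a path $y$ through $\bar y$, with the required regularity, such that $y(t)$ is $\gamma/2$-critical for $f_t$.

For every $x\in\Phi(t)$, criticality gives
$$2\,\mathrm{dist}(y(t),\Phi(t))\le\tfrac32\|x-y(t)\|.$$
Hence $y(t)\in\Phi(t)$. Choose $\lambda\in\partial f_t(y(t))$ with $\|\lambda\|\le\gamma/2$. Then $y(t)$ minimizes $\varphi-\lambda$ over $\Phi(t)$. Finally, $\|\varphi-\lambda\|\le3/2$ and $(\varphi-\lambda)(\kappa)\ge\frac\gamma2\|\kappa\|$ on $K$. ■

Neither integral condition can be weakened. In the examples below the feasible set is fixed and the objective is linear.

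THEOREM **4** *Suppose that either*

(a) *$Y$ is an infinite-dimensional Hilbert space, $\mathrm{int}K\ne\emptyset$ and $I_2(\omega)=\infty$, or*

(b) *$Y=R\times c_0$ with the maximum norm, $K=\{(r,x)\mid r\ge\|x\|\}$ and $I_1(\omega)=\infty$.*

*Then there is a Lipschitz map $\Phi$ with compact convex values such that no selection of $P$ satisfies (1), for any constant $C$.*

**Proof.** In case (a) put $p=q=2$. Choose $e$ with $e+B_Y\subset K$, and an orthonormal sequence $(e_k)$ orthogonal to $e$. In case (b) put $p=1$, $q=\infty$ and $e=(2,0)$, and let $(e_k)$ be the unit vectors of $c_0$. In both cases $e+B_Y\subset K$ and $\|\sum u_ke_k\|=\|u\|_q$ for finite sums. There are also functionals $e_k^*$ of norm one which vanish at $e$ and are biorthogonal to $(e_k)$.

By (2) we can choose positive numbers $\delta_k\to0$ such that
$$\eta_k=\frac{\delta_k}{3^k\omega(3^{-k})}$$
satisfies $\sum\eta_k^p=\infty$. Let $J=\{k\ge1\mid\eta_k\ge2^{-k}\}$. Then $\sum_{k\in J}\eta_k^p=\infty$ as well. For $k\in J$ put
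$$\alpha_k=\frac{3^{-k}}{\eta_k}=\frac{\omega(3^{-k})}{\delta_k}\le(2/3)^k.$$

Write each point of the Cantor set as $t=\sum_{k\ge1}(1+\sigma_k(t))3^{-k}$, with $\sigma_k(t)=\pm1$. If two such points first differ in digit $k$, their distance is at least $3^{-k}$. Therefore
$$\sum_k3^{-k}|\sigma_k(t)-\sigma_k(t')|\le3|t-t'|.$$
Extend each $\sigma_k$ affinely across the complementary intervals. The inequality then holds on $[0,1]$. Define
$$\Phi(t)=\Big\{\sum_{k\in J}\xi_k\big(3^{-k}\sigma_k(t)\,e+\alpha_ke_k\big)\ \Big|\ \xi\in[-1,1]^J\Big\}.$$
These sets are compact and convex, and $\Phi$ is Lipschitz with constant $3\|e\|$.

Suppose that a selection $y$ of $P$ satisfies (1). Its coefficients are $\xi_k(t)=e_k^*(y(t))/\alpha_k$. On an interval of length $3^{1-k}$, the oscillation of $\xi_k$ is at most
$$C\omega(3^{1-k})/\alpha_k\le3C\delta_k.$$
This is less than $2$ for all large $k\in J$. For such $k$, on each Cantor interval of generation $k-1$, the function $\xi_k$ omits a value $-\sigma$ with $\sigma\in\{-1,1\}$. Pass to the subinterval of generation $k$ on which $\sigma_k=\sigma$. For the other $k$, choose either subinterval. The nested intervals determine a point $t^*$ with
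$$\xi_k(t^*)\ne-\sigma_k(t^*),\quad\text{for all large }k\in J.$$

Choose a finite set $J_0$ of these indices with $\sum_{J_0}\eta_k^p\ge1$. There are $u_k\ge0$, $k\in J_0$, with $\|u\|_q=1$ and $\sum\eta_ku_k\ge1$. For small $h>0$, the coefficients $\xi_k(t^*)-h\sigma_k(t^*)u_k/\alpha_k$ remain in $[-1,1]$. Thus $\Phi(t^*)$ contains
$$y(t^*)-h\Big[\Big(\sum_{J_0}\eta_ku_k\Big)e+\sum_{J_0}\sigma_k(t^*)u_ke_k\Big].$$
The vector in brackets belongs to $K\setminus\{0\}$. This contradicts $y(t^*)\in P(t^*)$. ■

We can now state the criterion announced in the introduction.

THEOREM **5** *Let $Y$ be an infinite-dimensional Hilbert space, and let $K$ have a bounded base and nonempty interior. For a modulus $\omega$ the following are equivalent.*

(i) $\displaystyle\int_0^1\frac{t\,dt}{\omega(t)^2}<\infty$.

(ii) *For every Lipschitz $\Phi:[0,1]\to Y$ with closed convex values, $P$ has an $\omega$-absolutely continuous selection through each Benson proper minimal point.*

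(iii) *For every Lipschitz $\Phi:[0,1]\to Y$ with compact convex values, $P$ has a selection satisfying (1) for some $C$.*

*Moreover, (iii) holds for all Banach spaces and all closed convex cones with a bounded base if and only if $\int_0^1dt/\omega(t)<\infty$.*

**Proof.** Lemma 1 and Theorem 3(a) show that (i) implies (ii). When $K$ has a bounded base, every nonempty compact set $A$ has $\mathrm{Min}_\gamma A\ne\emptyset$ for some $\gamma$. So (ii) implies (iii). By Theorem 4(a), (iii) implies (i). The last assertion follows from Theorems 3(b) and 4(b), since the cone in Theorem 4(b) has a bounded base. ■

It remains to identify the velocities of the paths from Theorem 3.

PROPOSITION **1** *Let $y(t')\in\mathrm{Min}_\gamma\Phi(t')$ for all $t'\in[0,1]$, and let $y$ be differentiable at $t\in(0,1)$. Then, for every $u\in R$, the vector $u\dot y(t)$ belongs to each of the sets*
$$D_\uparrow P(t,y(t))(u),\quad D_\uparrow\Phi(t,y(t))(u),\quad\mathrm{Min}\,DP(t,y(t))(u),\quad\mathrm{Min}\,D\Phi(t,y(t))(u).$$

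**Proof.** Let $F$ be any of $P+K$, $\Phi+K$, $P$ and $\Phi$. Since $y$ is a selection of $F$, we have $u\dot y(t)\in DF(t,y(t))(u)$.

Suppose that $u\dot y(t)-\kappa$ also belongs to this set, with $\kappa\in K$. There are $h_n\downarrow0$, $u_n\to u$ and $v_n\to u\dot y(t)-\kappa$ such that
$$y(t)+h_nv_n\in\Phi(t_n)+K,\qquad t_n=t+h_nu_n.$$
Let $\varphi_n$ be the functional associated with $y(t_n)$ in Definition 2. Then
$$0\le\varphi_n\big(y(t)+h_nv_n-y(t_n)\big)=-h_n\varphi_n(\kappa)+o(h_n)\le-h_n\gamma\|\kappa\|+o(h_n).$$
Hence $\kappa=0$. ■

Absolutely continuous paths in a Hilbert space are differentiable almost everywhere (see Benyamini and Lindenstrauss, 2000). Lemma 1, Theorem 3 and Proposition 1 therefore give the following result.

COROLLARY **1** *Let $Y$ be a Hilbert space, let $K$ have a bounded base, and let $\Phi$ be Lipschitz with closed convex values. Let $\bar y$ be a Benson proper minimal point of $\Phi(\bar t)$, and let $I_2(\omega)<\infty$. Then the problem*
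$$y(\bar t)=\bar y,\qquad y(t)\in P(t)\ \text{ for all }t,\qquad\dot y(t)\in D_\uparrow P(t,y(t))(1)\ \text{ for a.e. }t$$
*has an $\omega$-absolutely continuous solution on $[0,1]$.*

We also obtain existence of the epiderivative without a compact base or directional compactness.

COROLLARY **2** *Let $Y$ be a separable Hilbert space, let $K$ have a bounded base, and let $\Phi$ be Lipschitz with closed convex values. For almost every $t$, the points $y$ satisfying*
$$D_\uparrow P(t,y)(u)\cap\mathrm{Min}\,D\Phi(t,y)(u)\ne\emptyset,\quad\text{for all }u\in R,$$
*include a dense subset of the Benson proper minimal points of $\Phi(t)$.*

**Proof.** For each integer $r\ge1$, choose a countable dense subset of the graph of $t\mapsto\mathrm{Min}_{1/r}\Phi(t)$. Through each of its points take a path from Theorem 3(a), with $\omega(t)=\sqrt t$. For fixed $r$ these paths are equicontinuous. Hence, for every $t$, the closure of their values at $t$ contains $\mathrm{Min}_{1/r}\Phi(t)$.

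By Lemma 1, the values of all the chosen paths are dense among the Benson proper minimal points of $\Phi(t)$. Outside a single null set all these paths are differentiable, and Proposition 1 applies. ■

**Note.** All results concern one real parameter. Outside Hilbert spaces we have assumed compact values, and we have not determined the criterion for individual spaces such as $L^q$ with $q\ne2$. Theorem 4 requires infinite dimension and a cone with interior points, so it does not exclude better moduli for cones with a compact base.
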